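# One-Variable Excluded Middle Makes Entailment Undecidable in Paraconsistent Constructive Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Kozhemiachenko and Olivetti introduced five paraconsistent constructive modal logics and proved them decidable. We ask whether decidability survives the assumption that certain topics (finite sets of variables) obey classical laws. In all five logics, local entailment from excluded middle for the formulas in $p$ alone and the formulas in $q$ alone is undecidable. If explosion is also assumed within each topic, the problem becomes Tower-complete. If only explosion is assumed, it is decidable in elementary time. The upper bounds hold for arbitrary finite families of topics.

**Keywords:** constructive modal logic · Nelson logic · excluded middle · explosion · undecidability.

## 1 Introduction

It has long been known that constructive logic can reproduce classical reasoning once it is told which statements are decidable. A classical tautology follows intuitionistically from excluded middle for its variables, and often for fewer of them [7, 10]. Derivability adjustment theorems play the same role for paraconsistent logics [1].

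Gao, Kozhemiachenko and Olivetti [3] define five modal expansions of Nelson's logic $\mathsf{N4}$ for reasoning about incomplete and contradictory attitudes. They prove strong completeness, obtain decidability from cut-free calculi, and conjecture PSpace-completeness. Their logics reject both excluded middle and explosion. An agent may nevertheless have settled or consistent attitudes on particular subjects. Call a finite nonempty set $\Sigma$ of variables a *topic*, and let $\chi,\theta$ range over the formulas with variables in $\Sigma$. Put

$$\mathrm{EM}(\Sigma)=\{\chi\vee{\sim}\chi\},\qquad \mathrm{EX}(\Sigma)=\{\chi\wedge{\sim}\chi\to\theta\},\qquad \mathrm{CL}(\Sigma)=\mathrm{EM}(\Sigma)\cup\mathrm{EX}(\Sigma).$$

For a finite family $\mathcal T$ of topics, take the unions over $\Sigma\in\mathcal T$. These sets serve as premises in the local entailment of [3], so neither substitution nor the modal rules are applied to them. They are covered by the completeness theorem of [3] but, being infinite, not by its decidability theorem.

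We determine whether decidability extends to them. For each of the five logics, with $\mathcal T$ and $\phi$ as input:

1. $\mathrm{EM}(\mathcal T)\models\phi$ is $\Sigma^0_1$-complete (Theorem 1);
2. $\mathrm{CL}(\mathcal T)\models\phi$ is Tower-complete under elementary reductions (Theorem 2);
3. $\mathrm{EX}(\mathcal T)\models\phi$ is decidable in elementary time (Theorem 3).

Both lower bounds hold for the fixed family $\mathcal T_0=\{\{p\},\{q\}\}$ and formulas $\phi$ in $p,q$.

The difference between items 1 and 2 comes from an observation in [3]: some state supports every formula. If that state is accessible, excluded middle can hold at the actual state while the other accessible states remain fully intuitionistic. Explosion removes this possibility.

Sedlár and Vigiani [12] axiomatise modal Nelson logics with unrestricted excluded middle or explosion, under a different modal semantics. We know of no earlier bounds for the restricted problems. Several of our tools are borrowed. The coding of counters by ladder formulas follows Chagrov's method [2, Ch. 16]. Section 5 draws on non-elementary lower bounds for two-dimensional modal logics [4, 6]. Many variables are simulated by one in the manner of [5]. The new ingredient is that one-variable excluded middle can iterate an implication without bound (Section 3). Two routine proofs are given in the appendix.

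## 2 The five logics

Formulas are built from variables with ${\sim},\wedge,\vee,\to,\Box,\lozenge$. We abbreviate $\blacksquare={\sim}\lozenge{\sim}$ and $\blacklozenge={\sim}\Box{\sim}$. The letter $U$ ranges over the *universal* modalities $\Box,\blacksquare$, the letter $D$ over the *existential* ones $\lozenge,\blacklozenge$, and $M$ over all four. *Depth* means modal depth. A *$\Sigma$-formula* has all its variables in $\Sigma$.

**Definition 1 ([3]).** A *model* is a preordered set $(W,\le)$ with four binary relations $R_M$ and two valuations $v^+,v^-$ by upward closed sets. We put $w\Vdash p$ iff $w\in v^+(p)$, and $w\Vdash{\sim}p$ iff $w\in v^-(p)$. The clauses for $\wedge,\vee,\to$ are intuitionistic. The formulas
$${\sim}{\sim}\phi,\quad{\sim}(\phi\wedge\chi),\quad{\sim}(\phi\vee\chi),\quad{\sim}(\phi\to\chi)$$
are evaluated as $\phi$, ${\sim}\phi\vee{\sim}\chi$, ${\sim}\phi\wedge{\sim}\chi$ and $\phi\wedge{\sim}\chi$, respectively. Finally,

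$$\begin{aligned}
w\Vdash\Box\phi&\iff\forall w'\ge w\ \forall x\in R_\Box(w'):x\Vdash\phi,\\
w\Vdash\lozenge\phi&\iff\forall w'\ge w\ \exists x\in R_\lozenge(w'):x\Vdash\phi,\\
w\Vdash{\sim}\Box\phi&\iff\forall w'\ge w\ \exists x\in R_\blacklozenge(w'):x\Vdash{\sim}\phi,\\
w\Vdash{\sim}\lozenge\phi&\iff\forall w'\ge w\ \forall x\in R_\blacksquare(w'):x\Vdash{\sim}\phi.
\end{aligned}$$

The logics differ in which relations their models identify.

| Logic | Identifications |
|---|---|
| $\mathsf{CN4K}$ | none |
| $\mathsf{CN4K}^\pm$ | $R_\Box=R_\lozenge$, $R_\blacksquare=R_\blacklozenge$ |
| $\mathsf{CN4K}^\curlyvee$ | $R_\Box=R_\blacklozenge$, $R_\blacksquare=R_\lozenge$ |
| $\mathsf{CN4K}^{\Join}$ | $R_\Box=R_\blacksquare$, $R_\lozenge=R_\blacklozenge$ |
| $\mathsf{CN4K}^1$ | all four equal one relation $R$ |

Throughout, $\mathsf L$ is any of these. We write $\Gamma\models_{\mathsf L}\phi$ if every state of an $\mathsf L$-model that supports $\Gamma$ supports $\phi$. We write $\phi\equiv\chi$ if $\phi$ and $\chi$ hold at the same states of all models.

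Let $M\approx M'$ mean that $\mathsf L$ identifies $R_M$ and $R_{M'}$. The duality $*$ exchanges $\Box$ with $\blacklozenge$ and $\lozenge$ with $\blacksquare$. Thus ${\sim}M\phi\equiv M^*{\sim}\phi$, and $M\approx M'$ implies $M^*\approx M'^*$. For a set $\Gamma$ put
$$\Gamma^M=\{\chi: U\chi\in\Gamma\text{ for some universal }U\approx M\}.$$

A formula is *normal* if it is built from literals by $\wedge,\vee,\to$ and the four modalities. Pushing $\sim$ inwards gives every formula a normal equivalent with the same variables and depth.

We use the following results of [3].

- Support persists along $\le$.
- The *trivial state* $\tau$, which sees only itself and makes every variable both true and false, supports all formulas.
- $\mathsf L$ has a sound and strongly complete Hilbert calculus, and a sound and complete cut-free sequent calculus.

Up to contraction, only exponentially many sequents can occur in cut-free proofs of a given sequent. Hence entailment from a finite set is decidable in elementary time. The calculi also give the next two lemmas.

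**Lemma 1 (Truncation).** Let $\Gamma$ be $\mathrm{EM}(\mathcal T)$, $\mathrm{EX}(\mathcal T)$ or $\mathrm{CL}(\mathcal T)$. If $\Gamma\models_{\mathsf L}\phi$ and $\phi$ has depth at most $d$, then $\phi$ follows from the members of $\Gamma$ of depth at most $d$.

**Lemma 2 (Interpolation).** Let $\Gamma_1,\Gamma_2\models_{\mathsf L}\chi$ with $\Gamma_1,\Gamma_2$ finite. Let the topic $\Sigma$ contain all variables common to $\Gamma_1$ and $\Gamma_2\cup\{\chi\}$. Then $\Gamma_1\models_{\mathsf L}\gamma$ and $\gamma,\Gamma_2\models_{\mathsf L}\chi$ for some $\Sigma$-formula $\gamma$.

## 3 Iteration by excluded middle

In this section $\models$ is entailment in $\mathsf{CN4K}$. In the lower bounds, $s$ ranges over $\{p,q\}$. For a $p$-formula $\chi$, let $\chi^q$ be the result of replacing $p$ by $q$.

**Definition 2.** A *system* consists of $p$-formulas $\alpha,\beta$ and $\{p,q\}$-formulas $\sigma_0,\sigma_1,\sigma_2$. Its *test formula* is
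$$\Phi=\Box\alpha\to\Big(\Box\beta\vee\bigvee_{i\le2}(\Box\sigma_i\to{\sim}p\vee{\sim}q)\Big).$$
Its *closure* $J$ is the least set of $p$-formulas that contains $\alpha$, is closed under $\models$, and satisfies
$$\text{if }\chi\in J,\quad i\in\{0,1\},\quad\sigma_2,\chi\models\chi^q\quad\text{and}\quad\sigma_i,\chi^q\models\chi',\quad\text{then }\chi'\in J.\tag{1}$$

**Lemma 3.** If $\beta\in J$, then $\mathrm{EM}(\mathcal T_0)\models_{\mathsf L}\Phi$.

*Proof.* Suppose not. By persistence, some state $w$ supports $\mathrm{EM}(\mathcal T_0)$ and $\Box\alpha$ but no disjunct of the consequent of $\Phi$. So there are $w_i\ge w$ supporting $\Box\sigma_i$ but neither ${\sim}p$ nor ${\sim}q$.

Let $\gamma$ be an $s$-formula supported by $w_i$. Then $w\nVdash\gamma\to{\sim}s$. Excluded middle gives $w\Vdash{\sim}(\gamma\to{\sim}s)$, so $w\Vdash\gamma$. Hence $w,w_0,w_1,w_2$ support the same $p$-formulas and the same $q$-formulas.

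Let $J'$ be the set of $p$-formulas $\chi$ with $w\Vdash\Box\chi$. It contains $\alpha$ and is closed under $\models$. It also satisfies (1): from $w\Vdash\Box\chi$ we obtain in turn
$$w_2\Vdash\Box\chi^q,\qquad w_i\Vdash\Box\chi^q,\qquad w_i\Vdash\Box\chi',\qquad w\Vdash\Box\chi'.$$
Thus $\beta\in J\subseteq J'$, contradicting $w\nVdash\Box\beta$. ∎

**Definition 3.** A *realisation* of a system is a $\mathsf{CN4K}^1$-model with sets of states $X_0,X_1,X_2$ such that:

- (i) $\alpha\wedge\sigma_i$ holds throughout $X_i$, and $\beta$ fails somewhere in $X_2$;
- (ii) for all $s,i,j$, every state of $X_i$ supports the same $s$-formulas as some state of $X_j$.

It is *classical* if $\le$ is the identity and $v^-$ is the complement of $v^+$. In that case all formulas are evaluated as in classical modal logic.

**Lemma 4.** If a system has a realisation, then $\mathrm{EM}(\mathcal T_0)\not\models_{\mathsf L}\Phi$. If it has a classical realisation, then $\mathrm{CL}(\mathcal T_0)\not\models_{\mathsf L}\Phi$.

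*Proof.* For the first claim, add a disjoint trivial state and put $Y_i=X_i\cup\{\tau\}$. For the second, put $Y_i=X_i$. Add pairwise incomparable states $w_0,w_1,w_2$ and a state $w$ below them. At these four states make $p$ and $q$ true and not false. Put $R(w_i)=Y_i$ and $R(w)=Y_2$. The result is a model of all five logics, and $w\nVdash\Phi$ by (i).

Let $\chi$ be an $s$-formula. By (ii), whether $\chi$ holds at all states of $Y_i$ does not depend on $i$, and neither does whether it holds at some state of $Y_i$. Induction on normal formulas shows that the four states support the same $s$-formulas. On such formulas, $\to$ is therefore material implication at $w$, and the modalities at $w$ simply quantify over $Y_2$.

For the first claim, we show $w\Vdash\chi\vee{\sim}\chi$ by induction on the $s$-formula $\chi$. Variables and ${\sim},\wedge,\vee$ are immediate. If $w\nVdash\chi_1\to\chi_2$, then $w$ supports $\chi_1$ but not $\chi_2$. It then supports ${\sim}\chi_2$, and hence ${\sim}(\chi_1\to\chi_2)$. Finally, because of $\tau$, the state $w$ supports all formulas ${\sim}\Box\chi_1$ and $\lozenge\chi_1$.

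For the second claim, each state of $Y_2$ supports exactly one of $\chi,{\sim}\chi$. By induction, the same holds for $s$-formulas at the four new states. So $w$ supports $\mathrm{CL}(\mathcal T_0)$. ∎

## 4 Undecidability for excluded middle

A two-counter machine has control states $r$ and finitely many instructions $(r,a_0,a_1)\mapsto(r',b_0,b_1)$. Each pair $(a_i,b_i)$ is one of $(n_i,n_i)$, $(n_i,n_i+1)$, $(n_i+1,n_i)$ or the *zero test* $(0,0)$, where $n_0,n_1$ range over $\mathbb N$. It is $\Sigma^0_1$-complete to decide whether $c_{\rm fin}=(r_{\rm fin},0,0)$ is reachable from $c_{\rm in}=(r_{\rm in},0,0)$ [9].

We first encode a machine by *positive* formulas, built with $\wedge,\vee,\to$. Take letters $f$, $z_r$ for each control state, and $x^i_j,y^i_j$ for $i\le1$ and $j\le2$. Extend the notation by
$$x^i_{k+3}=x^i_{k+2}\to x^i_{k+1}\vee x^i_k .$$
Let the substitution $g_i$ send $x^i_j$ to $x^i_{j+1}$ for $j\le 2$ and fix the other letters. Then $g_0$ and $g_1$ commute, and $g_ix^i_k=x^i_{k+1}$ for all $k$. Put
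$$C(r,m,n)=x^0_{m+2}\wedge x^1_{n+2}\to x^0_{m+1}\vee x^0_m\vee x^1_{n+1}\vee x^1_n\vee z_r .$$

For each instruction, form $C(r',b_0,b_1)\to C(r,a_0,a_1)\vee f$ with $n_0=n_1=0$. Replace the letters $x^i_j$ in it by $y^i_j$ if counter $i$ is tested for zero. Let $A$ be the conjunction of these formulas, and put
$$B=\Big(\bigwedge_{i\le1,\,j\le2}(x^i_j\leftrightarrow y^i_j)\wedge C(c_{\rm fin})\Big)\to C(c_{\rm in})\vee f .$$

**Lemma 5.** If $c_{\rm fin}$ is reachable, then the formulas $g_0^mg_1^nA$ $(m,n\in\mathbb N)$ intuitionistically entail $B$. Otherwise, the root of some intuitionistic model supports all of them but not $B$.

*Proof.* Once each $y^i_j$ is identified with $x^i_j$, the conjuncts of the formulas $g_0^mg_1^nA$ are exactly
$$C(c')\to C(c)\vee f,\quad\text{where }c\mapsto c'\text{ is a step of the machine}.\tag{2}$$
Chaining these backwards along a run proves the first claim.

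For the second, let $P$ be the poset consisting of:

- two ladders $\{e^i_k:k\in\mathbb N\}$, with $e^i_k<e^i_l$ iff $k\ge l+2$;
- the reachable configurations, with $(r,m,n)$ below $e^0_{m+3}$, $e^1_{n+3}$ and the points above these;
- a least point $\rho$.

Define a valuation $V_0$ as follows. The letters $x^i_j$ and $y^i_j$ fail exactly at the points $\le e^i_j$. The letter $z_r$ fails exactly at $\rho$ and at the configurations with control state $r$. The letter $f$ fails only at $\rho$.

For $v\in P$, the set $K^i(v)=\{l:v\le e^i_l\}$ is empty, is $\mathbb N$, or has the form $\{m\}\cup\{l:l\le m-2\}$. Hence it contains $k$ and $k+1$ but not $k+2$ iff its maximum is $k+3$. By induction on $k$, the formula $x^i_k$ fails exactly at the points $\le e^i_k$.

The same observation shows that the antecedent of $C(c)$ holds at $v$ while its consequent fails iff $v=c$. So $\rho\nVdash C(c)$ iff $c$ is reachable. Since $f$ holds everywhere except at $\rho$, all formulas (2) hold at $\rho$, whereas $B$ fails there. ∎

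**Theorem 1.** For each of the five logics, deciding $\mathrm{EM}(\mathcal T)\models_{\mathsf L}\phi$ is $\Sigma^0_1$-complete. Hardness holds for $\mathcal T=\mathcal T_0$ and $\phi$ in the variables $p,q$.

*Proof.* Membership follows from strong completeness.

For hardness, list the letters as $\ell_1,\dots,\ell_N$. For positive $\gamma$, let $\gamma[s]$ result from replacing each $\ell_j$ by $\Box^js$. Consider the system with $\alpha=A[p]$, $\beta=B[p]$ and
$$\sigma_2=\bigwedge_\ell(\ell[q]\leftrightarrow\ell[p]),\qquad
\sigma_i=\bigwedge_\ell\big(\ell[q]\leftrightarrow(g_i\ell)[p]\big)\ \vee\ \bigwedge_\ell\ell[p]\quad(i\le1).$$

Suppose $c_{\rm fin}$ is reachable. For positive $\gamma$ and $i\le1$ we have, in $\mathsf{CN4K}$,
$$\sigma_2,\gamma[p]\models\gamma[q]\qquad\text{and}\qquad\sigma_i,\gamma[q]\models(g_i\gamma)[p].$$
For the second disjunct of $\sigma_i$, recall that a positive formula follows from the conjunction of its letters. So $J$ contains every $(g_0^mg_1^nA)[p]$, and $\beta\in J$ by Lemma 5. Lemma 3 gives $\mathrm{EM}(\mathcal T_0)\models_{\mathsf L}\Phi$.

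Suppose $c_{\rm fin}$ is not reachable, and take $P,V_0$ from the proof of Lemma 5. For a valuation $V$ on $P$, let $Vg_i$ assign to $\ell$ the truth set of $g_i\ell$ under $V$. Let $\mathcal V$ consist of all $V_0g_0^mg_1^n$ and the valuation $V_\top$ that makes all letters true everywhere. Then $\mathcal V$ is closed under $g_0$ and $g_1$, and $A$ holds at $\rho$ under each of its members.

For $V,V'\in\mathcal V$, build a model $\mathfrak N(V,V')$ by attaching to each $v\in P$ a path $vRv_1R\cdots Rv_N$ of new $\le$-isolated states. Make $p$ true at $v_j$ iff $v\in V(\ell_j)$, and $q$ true at $v_j$ iff $v\in V'(\ell_j)$. No other literal holds anywhere. Since $V(\ell_j)$ is upward closed, $v\Vdash\Box^jp$ iff $v\in V(\ell_j)$. The same holds for $q$ and $V'$.

In the disjoint union of these models, let $X_2$ consist of the roots of all $\mathfrak N(V,V)$. For $i\le1$, let $X_i$ consist of the roots of all $\mathfrak N(V,Vg_i)$ and all $\mathfrak N(V_\top,V)$.

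Condition (i) holds by construction, with $\beta$ failing at the root of $\mathfrak N(V_0,V_0)$. The $p$-formulas supported by a root depend only on the first valuation, and the $q$-formulas only on the second. In each $X_i$, both coordinates range over all of $\mathcal V$, so (ii) holds. Lemma 4 gives $\mathrm{EM}(\mathcal T_0)\not\models_{\mathsf L}\Phi$. ∎

## 5 Excluded middle together with explosion

Tower is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Hardness refers to elementary many-one reductions [11].

For $u\in\{0,1\}^*$, let $\hat u$ be the ordered structure on $\{1,\dots,|u|,\infty\}$ with predicates for the two letters, neither of which holds at $\infty$. Given a prenex first-order sentence $\psi=Q_1x_1\cdots Q_nx_n\psi_0$, it is Tower-hard to decide whether some $\hat u$ satisfies $\psi$. Indeed, equivalence of star-free expressions over two letters is Tower-complete [13; 11, §3.1], and its complement translates into this problem in the standard way.

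We first work in the classical modal logic $\mathsf K$, with $\bot,\to,\Box$ primitive. Let $t_1,\dots,t_N$ be the quantifier-free types $\operatorname{tp}(\bar a)$ of $n$-tuples in the structures $\hat u$. The formulas
$$[t_j]_s=\Box^js\wedge\bigwedge_{1\le k\le N,\ k\ne j}\neg\Box^ks$$
are pairwise inconsistent for each fixed $s$.

For a letter $i$, let $\pi:\widehat{ui}\to\hat u$ send $|u|+1$ to $\infty$ and fix everything else. Mark the positions $\le|u|$ of $\widehat{ui}$ as $\mathsf{old}$, the position $|u|+1$ as $\mathsf{new}$, and $\infty$ as $\mathsf{inf}$. The *mask* $m(\bar a)$ of a tuple is its sequence of marks.

For a mask $m$ of length $n$, let $T_i(m)$ be the set of pairs $(\operatorname{tp}(\pi\bar a),\operatorname{tp}(\bar a))$, where $\bar a$ is a tuple with mask $m$ in some $\widehat{ui}$. The first component of such a pair determines the second. Words with $|u|\le n$ suffice to compute the types and the sets $T_i(m)$.

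For tuples $\bar a$ in $\hat u$ and masks $m$ of length $n$, put
$$H^u_{\bar a}(s)=[\operatorname{tp}(\bar a)]_s,\qquad S^i_m=\bigvee_{(t,t')\in T_i(m)}([t]_p\wedge[t']_q).$$
For shorter tuples and masks, put
$$\begin{aligned}
H^u_{\bar a}(s)&=\Box\bigvee_{b\in\hat u}H^u_{\bar ab}(s)\wedge\bigwedge_{b\in\hat u}\lozenge H^u_{\bar ab}(s),\\
S^i_m&=\Box(S^i_{m\,\mathsf{old}}\vee S^i_{m\,\mathsf{new}}\vee S^i_{m\,\mathsf{inf}})\wedge\lozenge S^i_{m\,\mathsf{new}}\wedge\lozenge S^i_{m\,\mathsf{inf}}.
\end{aligned}$$
Empty subscripts are omitted. The formula $S^i$, which does not depend on $u$, appends the letter $i$ in the following sense.

**Lemma 6.** $\mathsf K\vdash S^i\wedge H^u(p)\to H^{ui}(q)$.

*Proof.* Suppose $S^i_m\wedge H^u_{\bar c}(p)$ is satisfiable, with $|m|=|\bar c|$. Following the diamonds extends $m$ and $\bar c$ to length $n$ while preserving satisfiability. The definition of $T_i$ then shows that $c_k\neq\infty$ iff $m_k=\mathsf{old}$. Hence $(m,\bar c)=(m(\bar a),\pi\bar a)$ for a unique tuple $\bar a$ in $\widehat{ui}$.

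We show by downward induction on $|\bar a|$ that $S^i_{m(\bar a)}\wedge H^u_{\pi\bar a}(p)$ implies $H^{ui}_{\bar a}(q)$. For $|\bar a|=n$, this holds because $T_i(m(\bar a))$ is the graph of a partial function.

Let $|\bar a|<n$, and let a state satisfy the conjunction. By the first paragraph, each successor satisfies $S^i_{m(\bar ab)}\wedge H^u_{\pi(\bar ab)}(p)$ for some $b\in\widehat{ui}$, and hence $H^{ui}_{\bar ab}(q)$. Every $b$ arises in this way. If $b$ is old, use the conjunct $\lozenge H^u_{(\pi\bar a)b}(p)$. Otherwise, use $\lozenge S^i_{m(\bar ab)}$. ∎

**Proposition 1.** Deciding $\mathrm{CL}(\mathcal T_0)\models_{\mathsf L}\phi$ for $\phi$ in $p,q$ is Tower-hard.

*Proof.* Let $\psi^\circ$ be $\bigvee\{[t]_p:t\text{ satisfies }\psi_0\}$, prefixed by the quantifier prefix of $\psi$ with $\Box$ for $\forall$ and $\lozenge$ for $\exists$. By induction along the prefix, $H^u(p)$ implies $\psi^\circ$ if $\hat u\models\psi$, and implies $\neg\psi^\circ$ otherwise. Put
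$$G_2=\Box^n\bigwedge_{j=1}^N(\Box^jp\leftrightarrow\Box^jq),\qquad G_i=S^i\vee\Box^n\bigwedge_{j=1}^N\neg\Box^jp\quad(i\le1).$$
The second disjunct of $G_i$ contradicts every $H^u(p)$. With Lemma 6, it follows that $\mathsf K$ proves
$$G_2\wedge\neg H^{ui}(p)\to\neg H^{ui}(q),\qquad G_i\wedge\neg H^{ui}(q)\to\neg H^u(p).\tag{3}$$

We pass to $\mathsf{CN4K}$ by a negative translation. For a formula $f$, write $\neg_f\gamma$ for $\gamma\to f$ and define
$$\bot^f=f,\quad s^f=\neg_f\neg_fs,\quad(\gamma\to\delta)^f=\gamma^f\to\delta^f,\quad(\Box\gamma)^f=\neg_f\neg_f\Box\gamma^f.$$
Positive logic proves $\neg_f\neg_f\gamma^f\to\gamma^f$ and $\neg_f\neg_f(a\to b)\to(\neg_f\neg_fa\to\neg_f\neg_fb)$. Since $\Box$ is normal, induction on derivations shows that theorems of $\mathsf K$ translate to $\mathsf{CN4K}$-valid formulas.

Let $f_s=s\wedge{\sim}s$ and $\eta=\bigwedge_{k=0}^{n+N}\Box^k(f_p\leftrightarrow f_q)$. Then $\eta$ entails $\gamma^{f_p}\leftrightarrow\gamma^{f_q}$ whenever $\gamma$ has depth at most $n+N$. Put $\chi_u=(\neg H^u(p))^{f_p}$ and take the system
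$$\alpha=(\neg\psi^\circ)^{f_p},\qquad\beta=\chi_\varepsilon,\qquad\sigma_i=G_i^{f_p}\wedge\eta\quad(i\le2),$$
where $\varepsilon$ is the empty word. Its test formula $\Phi$ is computable from $\psi$ in elementary time.

Suppose some $\hat u$ satisfies $\psi$. Then $\alpha$ entails $\chi_u$, so $\chi_u\in J$. By (3) and the property of $\eta$, rule (1) leads from $\chi_{u'i}$ to $\chi_{u'}$ for every word $u'$. Deleting letters one at a time gives $\beta\in J$. By Lemma 3, $\mathrm{CL}(\mathcal T_0)\models_{\mathsf L}\Phi$.

Suppose no $\hat u$ satisfies $\psi$. For a nonempty set $Y$ and labellings $\lambda,\mu:Y^n\to\{0,t_1,\dots,t_N\}$, let $\mathfrak N(\lambda,\mu)$ be the following classical model. Its frame is the tree $Y^{\le n}$, with a path of $N$ further states attached to each leaf $\bar a$. At the $j$-th state of that path, $p$ is true iff $\lambda(\bar a)=t_j$, and $q$ is true iff $\mu(\bar a)=t_j$. The variables are false elsewhere.

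Write $\operatorname{tp}_u$ for the labelling of $\hat u^n$ by types, and $0$ for the constant labelling. In the disjoint union of the models listed below:

- $X_2$ consists of the roots of all $\mathfrak N(\operatorname{tp}_u,\operatorname{tp}_u)$ and of one $\mathfrak N(0,0)$;
- $X_i$, for $i\le1$, consists of the roots of all $\mathfrak N(\operatorname{tp}_u\circ\pi,\operatorname{tp}_{ui})$, of all $\mathfrak N(0,\operatorname{tp}_u)$ and of $\mathfrak N(0,0)$.

As $\pi$ is onto, $\operatorname{tp}_u\circ\pi$ and $\operatorname{tp}_u$ give bisimilar one-variable models. So do any two labellings $0$. This proves (ii).

For (i), note that $f_p$ and $f_q$ hold nowhere. So $\eta$ holds, and translated formulas have their classical values. A node $\bar a$ satisfies $H^u_{\bar a}(p)$ in $\mathfrak N(\operatorname{tp}_u,\operatorname{tp}_u)$, and satisfies $S^i_{m(\bar a)}$ in $\mathfrak N(\operatorname{tp}_u\circ\pi,\operatorname{tp}_{ui})$. A root whose first labelling is $0$ satisfies $\neg\psi^\circ$ and the second disjunct of $G_i$. Every other root satisfies some $H^u(p)$, and hence $\neg\psi^\circ$. Finally, $G_2$ holds on $X_2$, and $\beta$ fails at the root of $\mathfrak N(\operatorname{tp}_\varepsilon,\operatorname{tp}_\varepsilon)$.

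We have a classical realisation, so $\mathrm{CL}(\mathcal T_0)\not\models_{\mathsf L}\Phi$ by Lemma 4. ∎

We turn to the upper bound. From now on $\models$ means $\models_{\mathsf L}$. Fix a topic $\Sigma$ and put
$$\bot_0=\bigwedge_{s\in\Sigma}(s\wedge{\sim}s),\qquad\bot_{d+1}=\bot_0\wedge\bigwedge_MM\bot_d .$$
By induction on normal formulas, $\bot_d$ entails every $\Sigma$-formula of depth at most $d$. Write
$$c_d(\chi)=(\chi\vee{\sim}\chi)\wedge(\chi\wedge{\sim}\chi\to\bot_d),$$
and let $\chi\Leftrightarrow\theta$ abbreviate $(\chi\leftrightarrow\theta)\wedge({\sim}\chi\leftrightarrow{\sim}\theta)$.

**Lemma 7.** In time bounded by a tower of height $O(d+|\Sigma|)$, one can compute a $\Sigma$-formula $E_d$ and a finite set $F_d$ of $\Sigma$-formulas, all of depth at most $d$, such that:

- (a) $\mathrm{CL}(\Sigma)\models E_d$;
- (b) for each $\Sigma$-formula $\chi$ of depth at most $d$, we have $E_d\models c_d(\chi)$, and $E_d\models\chi\Leftrightarrow\chi'$ for some $\chi'\in F_d$.

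*Proof.* Call a $\Sigma$-formula $\chi$ of depth at most $d$ *$d$-classical at $w$* if $w\Vdash c_d(\chi)$. The propositional connectives preserve this property. The only case needing comment is excluded middle for $\chi\to\theta$ when $w\Vdash{\sim}\chi$. There, every state above $w$ that supports $\chi$ supports $\bot_d$, and hence $\theta$.

At each state above $w$, either $\bot_d$ holds or the $d$-classical formulas obey the two-valued truth tables. So $\leftrightarrow$ implies $\Leftrightarrow$ between such formulas at $w$. Also, propositional combinations of them with the same truth table are $\Leftrightarrow$-equivalent at $w$.

Define $B_0=\Sigma$, $E_0=\bigwedge_{s\in\Sigma}c_0(s)$, and
$$\begin{aligned}
B_{d+1}&=\Sigma\cup\{U(E_d\to\chi'),\ U{\sim}(E_d\to{\sim}\chi'):\chi'\in F_d,\ U\text{ universal}\},\\
E_{d+1}&=\Box E_d\wedge\blacksquare E_d\wedge\bigwedge_{\gamma\in B_{d+1}}c_{d+1}(\gamma).
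\end{aligned}$$
Here $F_d$ contains one propositional combination of the members of $B_d$ for each truth table. Each stage costs a bounded number of exponentials.

(a) By induction on $d$, it suffices to show $\mathrm{CL}(\Sigma)\models U\gamma$ for every $\gamma\in\mathrm{CL}(\Sigma)$. For such $\gamma$, the formula ${\sim}\gamma$ entails $\chi\wedge{\sim}\chi$ for some $\Sigma$-formula $\chi$. So ${\sim}U\gamma$ entails ${\sim}U(\chi\to\chi)$. Since $U(\chi\to\chi)$ is valid, explosion gives ${\sim}U\gamma\to U\gamma$. Excluded middle now gives $U\gamma$.

(b) The case $d=0$ follows from the opening remarks. For the inductive step, let $\chi$ have depth at most $d$ and representative $\chi'\in F_d$. Put $a=E_d\to\chi'$ and $b={\sim}(E_d\to{\sim}\chi')$. Under $E_d$, the formulas $a,\chi,b$ are equivalent. Hence $Ua,U\chi,Ub$ are equivalent under $E_{d+1}$. Without any assumptions,
$${\sim}a\equiv E_d\wedge{\sim}\chi'\ \models\ {\sim}\chi\ \models\ E_d\to{\sim}\chi'\equiv{\sim}b,$$
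and therefore ${\sim}Ua\models{\sim}U\chi\models{\sim}Ub$.

Under $E_{d+1}$, the formula $U\chi$ thus inherits the first conjunct of $c_{d+1}$ from $Ua$ and the second from $Ub$. So it is $(d+1)$-classical, and $U\chi\Leftrightarrow Ua$ holds. Also, $\lozenge\chi\Leftrightarrow{\sim}\blacksquare{\sim}\chi$ is valid. Every $\Sigma$-formula of depth at most $d+1$ is a propositional combination of variables and these modal formulas, so the opening remarks finish the proof. ∎

**Theorem 2.** For each of the five logics, deciding $\mathrm{CL}(\mathcal T)\models_{\mathsf L}\phi$ is Tower-complete. Hardness holds for $\mathcal T=\mathcal T_0$ and $\phi$ in the variables $p,q$.

*Proof.* Hardness is Proposition 1. If $\phi$ has depth $d$, Lemmas 1 and 7 let us replace each $\mathrm{CL}(\Sigma)$ by its formula $E_d$. The resulting finite entailment is decidable in time elementary in its size. ∎

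**Corollary 1.** No computable function of $|\phi|$ bounds the length of the instances needed to derive a consequence $\phi$ of $\mathrm{EM}(\mathcal T_0)$. For $\mathrm{CL}(\mathcal T_0)$, no elementary function does.

*Proof.* Otherwise we could list the instances up to the bound and decide the resulting finite entailment. This would contradict Theorem 1 or Theorem 2. ∎

## 6 Explosion alone

Fix a topic $\Sigma$. A state is *$\Sigma$-consistent* if it supports $\chi\wedge{\sim}\chi$ for no $\Sigma$-formula $\chi$. A formula $\theta$ is *refutable* if $\models{\sim}\theta$. Refutable formulas are closed under disjunction, and $\chi\wedge{\sim}\chi$ is equivalent to the refutable formula ${\sim}(\chi\to\chi)$.

When taking subformulas of normal formulas, we treat literals and the four modalities as primitive. The *$S$-type* of a state is the set of members of $S$ that it supports. A prime on a set of formulas means that its variables outside $\Sigma$ are renamed by fresh ones.

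**Definition 4.** For finite sets of normal formulas, we define two notions by recursion on depth.

- A set $t$ is *safe* if it contains no pair $s,{\sim}s$ with $s\in\Sigma$, and for every $D\delta\in t$ the following set is tenable:
$$t_{D\delta}=\{\delta\}\cup t^D\cup(t^{D^*})'.$$
- A set $\Gamma$ is *tenable* if some state of an $\mathsf L$-model supports $\Gamma$ and has a safe $S$-type, where $S$ is the set of subformulas of $\Gamma$.

Safety is decidable in elementary time. Indeed, $t\subseteq S$ is the type of some state iff $t=S$ or $t\not\models\bigvee(S\setminus t)$. Each recursive call lowers the depth and at most doubles the number of subformulas.

**Lemma 8.** Every unsafe set, and every untenable set, entails a refutable $\Sigma$-formula.

*Proof.* We use induction on depth. Let $t$ be unsafe. The case of a pair $s,{\sim}s$ is clear. Otherwise some $t_{D\delta}$ entails a refutable $\Sigma$-formula $\theta$. Apply Lemma 2 and undo the renaming. This gives a $\Sigma$-formula $\gamma$ with
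$$\delta,t^D\models\gamma\qquad\text{and}\qquad t^{D^*}\models\gamma\to\theta .$$
So $t$ entails $D\gamma$ and $D^*(\gamma\to\theta)$. But
$${\sim}D^*(\gamma\to\theta)\equiv D(\gamma\wedge{\sim}\theta),$$
and this follows from $D\gamma$ because $\theta$ is refutable. Thus $t$ entails a $\Sigma$-formula together with its negation.

If $\Gamma$ is untenable, every state supporting it has one of finitely many unsafe types. Take the disjunction of the refutable formulas that these types entail. ∎

The next construction adapts the segments of [3, 14].

**Lemma 9.** Let $S$ be a finite subformula-closed set of normal formulas. Every $\mathsf L$-model extends to an $\mathsf L$-model in which:

- old states keep their $S$-types;
- every state above an old state is $\le$-equivalent to an old state;
- old states of safe type are $\Sigma$-consistent.

This can be done for several topics at once. In particular, every tenable set holds at a $\Sigma$-consistent state.

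*Proof.* We use induction on the depth of $S$. For every state $x$ of safe type $t$, add a state $x'$ with $x\le x'\le x$ and the same literals.

For each $D\delta\in t$, the induction hypothesis gives a model with a $\Sigma$-consistent state supporting $t_{D\delta}$. Add two disjoint copies of that model. In the second, give each original variable the values of its renamed version. We obtain *twin* states $z\Vdash\{\delta\}\cup t^D$ and $y\Vdash t^{D^*}$, which are $\Sigma$-consistent and support the same $\Sigma$-formulas. Put $x'R_Mz$ for all $M\approx D$, and $x'R_My$ for all $M\approx D^*$. The identifications of $\mathsf L$ are respected.

If $U\chi\in t$, then every $R_U$-successor of $x'$ supports $\chi$. If $D\delta\in t$, then some $R_D$-successor of $x'$ supports $\delta$. Induction on the members of $S$ therefore shows that old states keep their types.

Every $R_M$-successor of $x'$ has its twin among the $R_{M^*}$-successors of $x'$. If $x$ supported both $D\chi$ and $D^*{\sim}\chi$ for a $\Sigma$-formula $\chi$, one twin would support $\chi$ and the other ${\sim}\chi$. This is impossible. So no $\Sigma$-formula beginning with $\Box$ or $\lozenge$ is both true and false at $x$. By safety, no variable in $\Sigma$ is either. The propositional connectives preserve this property, so $x$ is $\Sigma$-consistent.

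For several topics, add a separate $x'$ for each topic for which $t$ is safe. The argument is unchanged. ∎

**Theorem 3.** For each of the five logics, $\mathrm{EX}(\mathcal T)\models_{\mathsf L}\phi$ is decidable in time elementary in the sizes of $\mathcal T$ and $\phi$.

*Proof.* Assume $\phi$ is normal and has depth $d$. Write $\bot^\Sigma_d$ for the formula $\bot_d$ of the topic $\Sigma$. Let $S$ consist of the subformulas of $\phi$ and of all $\bot^\Sigma_d$ with $\Sigma\in\mathcal T$. The set
$$\Theta=\Big\{\bigwedge t\to\bot^\Sigma_d:\ \Sigma\in\mathcal T,\ t\subseteq S\text{ unsafe for }\Sigma\Big\}$$
is computable in elementary time. By Lemma 8, $\mathrm{EX}(\mathcal T)$ entails each of its members. So $\Theta\models\phi$ implies $\mathrm{EX}(\mathcal T)\models\phi$.

Conversely, let $w$ support $\Theta$ but not $\phi$, and apply Lemma 9 for all topics in $\mathcal T$. Then $\phi$ still fails at $w$. For each $\Sigma\in\mathcal T$, every state above $w$ is $\Sigma$-consistent or supports $\bot_d^\Sigma$. Hence $w$ supports all members of $\mathrm{EX}(\mathcal T)$ of depth at most $d$. By Lemma 1, $\mathrm{EX}(\mathcal T)\not\models\phi$. It therefore suffices to decide $\Theta\models\phi$. ∎

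## 7 Conclusion and perspectives

The decidability theorem of [3] extends to topics that obey explosion, and to topics that obey both classical laws, in the latter case at a non-elementary cost. It does not extend to topics that obey only excluded middle. By Corollary 1, a sequent rule of case distinction on one-variable formulas cannot be confined to a finite set of formulas computed from the end-sequent.

Our results leave untouched the conjecture of [3] on validity. We have not determined the exact complexity in Theorem 3. Our lower bounds use two topics, and we do not settle the case of excluded middle for a single topic. The countermodels of Lemma 4 also violate the usual confluence conditions, so the logics of confluent frames would need a different argument.

## References

1. Carnielli, W., Coniglio, M.E., Marcos, J.: Logics of formal inconsistency. In: Handbook of Philosophical Logic, vol. 14. Springer (2007)
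2. Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)
3. Gao, H., Kozhemiachenko, D., Olivetti, N.: Paraconsistent constructive modal logic. arXiv preprint (August 2025)
4. Göller, S., Jung, J.C., Lohrey, M.: The complexity of decomposing modal and first-order theories. ACM Transactions on Computational Logic 16 (2015)
5. Halpern, J.Y.: The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. Artificial Intelligence 75 (1995)
6. Halpern, J.Y., Vardi, M.Y.: The complexity of reasoning about knowledge and time. I. Lower bounds. Journal of Computer and System Sciences 38 (1989)
7. Ishihara, H.: Classical propositional logic and decidability of variables in intuitionistic propositional logic. Logical Methods in Computer Science 10(3:1) (2014)
8. Maehara, S.: On the interpolation theorem of Craig (in Japanese). Sūgaku 12 (1960/61)
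9. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
10. Niki, S.: Decidable variables for constructive logics. Mathematical Logic Quarterly 66, 484–493 (2020)
11. Schmitz, S.: Complexity hierarchies beyond Elementary. ACM Transactions on Computation Theory 8 (2016); arXiv:1312.5686
12. Sedlár, I., Vigiani, P.: Modal extensions of generalised Nelson logics. arXiv:2610.10008 (2026)
13. Stockmeyer, L.J.: The Complexity of Decision Problems in Automata Theory and Logic. PhD thesis, MIT (1974)
14. Wijesekera, D.: Constructive modal logics I. Annals of Pure and Applied Logic 50, 271–301 (1990)

## Appendix

*Proof of Lemma 1.* Let $h_k$ fix variables and commute with the propositional connectives. For $\heartsuit\in\{\Box,\lozenge\}$, put $h_0(\heartsuit\chi)=h_0\chi$ and $h_{k+1}(\heartsuit\chi)=\heartsuit h_k\chi$.

In each modal axiom scheme of [3], every schematic letter lies under exactly one modality, and erasing the modalities leaves a theorem scheme of $\mathsf{N4}$. So every $h_k$ maps axioms to theorems. The modal rules lead from $\chi\to\theta$ to $\heartsuit\chi\to\heartsuit\theta$, and from ${\sim}\chi\to{\sim}\theta$ to ${\sim}\heartsuit\chi\to{\sim}\heartsuit\theta$. The $h_{k+1}$-image of a conclusion follows from the $h_k$-image of its premise, and their $h_0$-images coincide.

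Thus all $h_k$ preserve theorems and, by strong completeness, entailment. Now $h_d$ fixes $\phi$ and maps each member of $\Gamma$ to a member of depth at most $d$. ∎

*Proof of Lemma 2.* We use Maehara's induction [8] on a cut-free proof, for all partitions of the antecedent. Fix $s\in\Sigma$. For an axiom, take its principal literal if that lies in $\Gamma_1$, and $s\to s$ otherwise.

The propositional rules are those of positive intuitionistic logic, their De Morgan copies, and the double negation rules. They have the usual interpolants, formed from those of the premises by $\wedge,\vee,\to$.

Read ${\sim}\Box\chi$ as $\blacklozenge{\sim}\chi$ and ${\sim}\lozenge\chi$ as $\blacksquare{\sim}\chi$. The modal rules of [3] then become
$$\frac{\Gamma^U\Rightarrow\chi}{\Gamma\Rightarrow U\chi}\qquad\qquad\frac{\Gamma^D,\delta\Rightarrow\chi}{\Gamma,D'\delta\Rightarrow D\chi}\quad(D'\approx D).$$
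Let $\gamma$ interpolate the premise under the inherited partition. For the first rule, take $U\gamma$. For the second, take $D\gamma$ if $D'\delta$ lies in $\Gamma_1$. If it lies in $\Gamma_2$, take $U\gamma$ for a universal $U\approx D$. If there is no such $U$, then $\Gamma^D$ is empty and $s\to s$ suffices. ∎
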